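# A SHARP COMPLEXITY THRESHOLD FOR THE ADAPTIVE LASSO VIA PROFILE LOG-LIKELIHOOD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the two-stage procedure of Pan (2016), the fixed effects of a linear mixed model are selected by maximizing a profile log-likelihood with an adaptive LASSO penalty. Profiling out the error variance replaces the residual sum of squares by its logarithm, so the criterion is no longer concave. We ask for which tuning parameters its maximizer can still be computed.

Consider $N$ observations, $p<N$ covariates of full rank, a given first-stage covariance estimate, and weights inverse to the generalized least squares estimates. We show that the answer changes at $\lambda=N/(2p)$. Up to this value, the criterion has exactly one stationary point and can be maximized in polynomial time. When $\lambda$ exceeds this value by any fixed rational factor, it is NP-hard even to decide whether any fixed effect is selected. The hardness holds when all correlations between covariates are $O(1/p)$, whereas correlations of size at most $1/(3p)$ make the problem polynomial for every $\lambda$. It concerns exact or high-precision maximization: an error $\varepsilon$ in the criterion is always attainable in time polynomial in $1/\varepsilon$ and the input length.

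Finally, in an orthogonal Gaussian model with equal signals, we find the boundary beyond which the global maximizer misses the true model for every $\lambda$, although the ordinary adaptive LASSO finds it.

## CHAPTER 1 INTRODUCTION

### 1.1 Motivation

Subset selection compares exponentially many models. The LASSO (Tibshirani, 1996) and the adaptive LASSO (Zou, 2006) replace this search by a convex problem, and much of their appeal rests on that fact.

Pan (2016) brought the adaptive LASSO to linear mixed models through profile log-likelihoods. The first stage of that procedure estimates the covariance structure. The second stage maximizes

$$Q(\beta)=-\frac N2\log S(\beta)-\lambda\sum_{j=1}^p\frac{|\beta_j|}{|\tilde\beta_j|},\tag{1.1}$$

where $S$ is the generalized residual sum of squares and $\tilde\beta$ is its minimizer. One reason given for choosing this penalty is that it avoids multiple local maxima (Pan, 2016, Section 1.2). This is true with the squared error loss, but the following example shows that the logarithm can change matters.

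Take $N=100$, $p=10$, $\lambda=12$, all $\tilde\beta_j=9$, and $S(\beta)=90+\|\beta-\tilde\beta\|^2$. The design is orthonormal. Table 1.1 lists the stationary points of $Q$, which follow from Lemma 1 below.

Table 1.1: Stationary points of (1.1) for an orthonormal design.

| $\beta$ | Covariates selected | $Q(\beta)$ | Type |
|---|---|---|---|
| $5\tilde\beta/6$ | 10 | −336.15 | global maximum |
| $\tilde\beta/3$ | 10 | −345.46 | saddle point |
| $0$ | 0 | −340.12 | local maximum |

One local maximum keeps every covariate and the other keeps none. Since only one nuisance parameter has been removed, we might expect such a difficulty to be mild. This leads to our question: *for which tuning parameters does the adaptive LASSO remain tractable after the error variance is profiled out?*

### 1.2 Objectives

Our first objective is to locate the threshold. At $\beta=\tilde\beta$, the penalty in (1.1) equals $\lambda p$ whatever the data. For this reason the threshold does not depend on the data either. Theorem 1 gives uniqueness and a polynomial-time algorithm when $\lambda p/N\le1/2$. Theorem 3, the main result, gives NP-hardness for every fixed rational value of $\lambda p/N$ above $1/2$.

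The second objective is to find how much collinearity the hardness needs. The designs in Theorem 3 have correlations $O(1/p)$, and their correlation matrices have condition numbers tending to one. Theorem 2 shows that the order $1/p$ cannot be lowered unless P = NP.

The third objective is to see whether the competing maxima matter for data drawn from the model. Theorem 4 settles this for an orthogonal Gaussian model with equal signals and $p\log p$ proportional to $N$.

### 1.3 Outline

Chapter 2 gives the setting and reviews earlier work. Chapter 3 treats the tractable cases, and Chapter 4 proves hardness. Chapter 5 studies selection of the true model. Chapter 6 applies the threshold to the settings of Pan (2016), and Chapter 7 concludes.

## CHAPTER 2 PENALIZED SELECTION WITH UNKNOWN VARIANCE

### 2.1 Model Setting and Notations

The linear mixed model is

$$y_i=X_i\beta+Z_ib_i+\epsilon_i,\qquad i=1,\dots,n,$$

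with independent $b_i\sim\mathrm N(0,\sigma^2D)$ and $\epsilon_i\sim\mathrm N(0,\sigma^2I)$, and with $N$ observations in total. The first stage supplies positive definite matrices $\hat V_i=I+Z_i\hat DZ_i^T$, which we treat as given. With $G=\sum_iX_i^T\hat V_i^{-1}X_i$, we have

$$S(\beta)=\sum_{i=1}^n(y_i-X_i\beta)^T\hat V_i^{-1}(y_i-X_i\beta)=S_0+(\beta-\tilde\beta)^TG(\beta-\tilde\beta).$$

Throughout, we assume that $G$ is positive definite, $S_0>0$, every $\tilde\beta_j\ne0$, and $\lambda>0$. Write

$$P(\beta)=\sum_j\frac{|\beta_j|}{|\tilde\beta_j|},\qquad\kappa=\frac\lambda N,\qquad\tau=\frac{\lambda p}N,\qquad C_{jk}=\frac{G_{jk}}{\sqrt{G_{jj}G_{kk}}}.$$

We call the $C_{jk}$ correlations. Maximizing $Q$ is the same as minimizing

$$F(\beta)=\tfrac12\log\{\kappa S(\beta)\}+\kappa P(\beta)=\tfrac12\log\kappa-Q(\beta)/N.$$

The minimum exists because $F$ is continuous and coercive. A point is *stationary* if

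$$G(\tilde\beta-\beta)\in\kappa S(\beta)\,\partial P(\beta),\tag{2.1}$$

where $\partial P$ is the subdifferential. Every local maximizer of $Q$ is stationary.

An *$\varepsilon$-maximizer* is a point with $Q(\beta)\ge\max Q-\varepsilon$. We say that $Q$ can be *maximized in polynomial time* if, for rational input, an $\varepsilon$-maximizer can be found in time polynomial in the input length and $\log(1/\varepsilon)$.

We write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$. The symbol $\mathbf 1$ is a vector of ones, and $\|\cdot\|$ is the Euclidean or spectral norm.

### 2.2 Penalized Likelihood Methods

It is known that an unknown variance can destroy concavity. Park and Casella (2008) gave a bimodal posterior under a Laplace prior that does not involve $\sigma$. Städler *et al.* (2010) noted that the $\ell_1$-penalized Gaussian likelihood leads to a nonconvex problem, and they penalized $\beta/\sigma$ instead. Sun and Zhang (2012) and Yu and Bien (2019) studied other convex replacements.

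Some authors keep the variance out of the penalty. Schelldorfer *et al.* (2011) did so for mixed models, with an algorithm whose guarantees concern stationary points. Moran *et al.* (2019) argued for the corresponding independent priors on statistical grounds. To our knowledge, the complexity of the original criterion has not been determined, with or without adaptive weights.

### 2.3 Complexity of Related Problems

Chen *et al.* (2017) proved NP-hardness for concave penalties, whereas the penalty in (1.1) is convex.

Pardalos and Vavasis (1991) showed that quadratic programming with one negative eigenvalue is NP-hard; see also Matsui (1996). We borrow from this work the idea that one concave direction can carry a whole string of binary choices. Those reductions may choose linear constraints freely. Problem (1.1) has no constraints, and its weights are tied to the minimizer of its loss.

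Mairal and Yu (2012) constructed LASSO paths with exponentially many pieces. The closest hardness result is due to Sharma (2026), who used their designs, with exponentially separated scales, to prove that tuning the LASSO on validation data is NP-hard. Our result concerns a single fit at a prescribed $\lambda$ on a nearly orthogonal design.

We use two published complexity results.

- Convex quadratic programs with rational data can be solved exactly in polynomial time (Kozlov *et al.*, 1980).
- SUBSET SUM is NP-complete (Karp, 1972). It asks, for positive integers $s_1,\dots,s_\ell,t$, whether $\sum_is_ik_i=t$ has a solution $k\in\{0,1\}^\ell$.

### 2.4 Reduction to One Dimension

For $\mu>0$, let $\beta(\mu)$ be the ordinary adaptive LASSO estimate, that is, the unique minimizer in

$$L(\mu)=\min_\beta\left\{\tfrac12(\beta-\tilde\beta)^TG(\beta-\tilde\beta)+\mu P(\beta)\right\}.$$

It is continuous in $\mu$ and is found by convex quadratic programming. Define

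$$\Phi(\mu)=\tfrac12\log\mu-\tfrac12+\frac\kappa\mu\left\{\frac{S_0}2+L(\mu)\right\}.\tag{2.2}$$

**Lemma 1.** *(Profiling in the other order).*

1. *A point $\beta$ is stationary if and only if $\beta=\beta(\mu)$ with $\mu=\kappa S(\beta)$.*
2. *We have $\min F=\min\Phi$. If $\hat\beta$ maximizes $Q$, then $\hat\mu=\kappa S(\hat\beta)$ minimizes $\Phi$ and lies in $[\kappa S_0,\kappa S(0)]$.*
3. *If $|\log(\mu/\hat\mu)|\le t\le1$, then $Q(\beta(\mu))\ge\max Q-Nt^2/2$.*

Proof of Lemma 1:

Condition (2.1) is the optimality condition for $\beta(\mu)$ at $\mu=\kappa S(\beta)$, which proves part 1. Let $\chi(r)=r-1-\log r\ge0$. Then

$$\Phi(\mu)=\min_\beta\left\{F(\beta)+\tfrac12\chi(\kappa S(\beta)/\mu)\right\},$$

with the minimum attained at $\beta(\mu)$. Hence

$$F(\beta(\mu))\le\Phi(\mu)\le F(\hat\beta)+\tfrac12\chi(\hat\mu/\mu).$$

Part 2 follows from $\chi(1)=0$ and $F(\hat\beta)\le F(0)$. Part 3 follows from $\chi(e^t)\le t^2$ for $|t|\le1$. ∎

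**Remark 1.** Evaluate $\beta(\mu)$ on a geometric grid in $[\kappa S_0,\kappa S(0)]$ with logarithmic spacing of order $\min(1,\sqrt{\varepsilon/N})$, and keep the best point. By Lemma 1, this gives an $\varepsilon$-maximizer in time polynomial in the input length and $1/\varepsilon$, for every $\lambda$. Such grids are standard for problems with few concave directions (Vavasis, 1992). They need not identify the selected model.

## CHAPTER 3 TRACTABLE CASES

### 3.1 Small Tuning Parameters

**Theorem 1.** *(Uniqueness up to the threshold). If $\lambda\le N/(2p)$, then $Q$ has exactly one stationary point and can be maximized in polynomial time. For every $p<N$ and every $\lambda>N/(2p)$, there are data for which $Q$ has at least three stationary points.*

Proof of Theorem 1:

Let $\tau\le1/2$ and let $\beta$ be stationary. Take the inner product of (2.1) with $\tilde\beta-\beta$. By the convexity of $P$,

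$$S(\beta)-S_0\le\kappa S(\beta)\{P(\tilde\beta)-P(\beta)\}\le\tau S(\beta).$$

Thus all stationary points lie in the ellipsoid $\mathcal E=\{S\le2S_0\}$.

In the coordinates $v=G^{1/2}(\beta-\tilde\beta)/\sqrt{S_0}$, the set $\mathcal E$ is the closed unit ball and $\log S=\log S_0+\log(1+\|v\|^2)$. The smallest eigenvalue of the Hessian of this function is

$$\frac{2(1-\|v\|^2)}{(1+\|v\|^2)^2},$$

which is positive inside the ball. So $F$ is strictly convex on $\mathcal E$, and every stationary point is its unique minimizer on $\mathcal E$.

By Lemma 1, the continuous function $\mu-\kappa S(\beta(\mu))$ has a single zero $\hat\mu$, which lies in $[\kappa S_0,2\kappa S_0]$. Since $S_0\le S(\beta(\mu))\le S(0)$, the function is negative before this zero and positive after it. Bisection, with one convex quadratic program per step, locates $\hat\mu$ to relative error $2^{-k}$ in $k$ steps. Part 3 of Lemma 1 then gives the required algorithm.

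Now let $\tau>1/2$. Take $G=I$, $\tilde\beta=\mathbf 1$, and $(1-\tau)_+<\kappa S_0<1/(4\tau)$. Then

$$\mu-\kappa S(\beta(\mu))=\mu-\kappa S_0-\tau\min(\mu,1)^2.$$

This is negative near $0$, positive at $1/(2\tau)$, negative at $1$, and positive for large $\mu$. It therefore has three zeros. ∎

**Remark 2.** The uniqueness proof applies to any finite convex penalty $P\ge0$ with $\lambda P(\tilde\beta)\le N/2$. The adaptive weights turn this into a condition on $N$, $p$ and $\lambda$ alone.

### 3.2 Weakly Correlated Covariates

Conditions under which a LASSO path is monotone appear in Efron *et al.* (2004) and Duan *et al.* (2011). They concern equal weights. The next argument is in the same spirit, and it uses the form of the adaptive weights to allow arbitrarily unequal ones.

**Theorem 2.** *(Tractability under diagonal dominance). If $\sum_{k\ne j}|C_{jk}|\le1/3$ for every $j$, then for every $\lambda$ the function $Q$ has at most $2p+1$ stationary points and can be maximized in polynomial time.*

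Proof of Theorem 2:

Multiplying a covariate by a nonzero constant only rescales the corresponding coordinate of $\beta(\mu)$. For the analysis, we may therefore assume $G=C$ and $\tilde\beta_j>0$.

Put $w_j=1/\tilde\beta_j$, $\beta=\beta(\mu)$, $d=\tilde\beta-\beta$ and $\zeta=(C-I)d$. Then $\beta_j$ is obtained by soft thresholding $\tilde\beta_j+\zeta_j$ at level $\mu w_j$. Soft thresholding is 1-Lipschitz, so

$$|d_j|\le\min(\tilde\beta_j,\mu w_j)+|\zeta_j|\le\sqrt\mu+\|d\|_\infty/3.$$

Hence $\|\zeta\|_\infty\le\sqrt\mu/2$. Since $\tilde\beta_j+\mu w_j\ge2\sqrt\mu$, the negative threshold is never reached, and

$$\beta_j=(\tilde\beta_j+\zeta_j-\mu w_j)_+.$$

Let $B(\mu)=\{j:\tilde\beta_j+\zeta_j\ge\mu w_j\}$. We have $(Cd)_j=\mu w_j$ on $B(\mu)$, and $|(Cd)_j|<\mu w_j$ elsewhere.

Put $t_j=\tilde\beta_j/\sqrt\mu$. If $j\in B(\mu)$, then $t_j-1/t_j\ge-1/2$, so $t_j>3/4$. If also $\beta_j=0$, then $t_j-1/t_j\le1/2$, so $t_j<4/3$. For $A\subset B(\mu)$ and $v=C_{AA}^{-1}w_A$, it follows that $\|v\|_\infty\le\frac32\|w_A\|_\infty\le2/\sqrt\mu$. Therefore

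$$v_j\ge w_j-\frac{\|v\|_\infty}3\ge\frac{3/4-2/3}{\sqrt\mu}>0\qquad\text{whenever }j\in A\text{ and }\beta_j=0.\tag{3.1}$$

Follow the path downward from the smallest $\mu$ with $\beta(\mu)=0$. At a knot $\mu_k$, take $A=B(\mu_k)$ and set $\beta_A=\beta_A(\mu_k)+(\mu_k-\mu)v$, with the other coordinates zero. By (3.1), this satisfies the optimality conditions for $\mu$ slightly below $\mu_k$.

It continues to do so until a coefficient in $A$ reaches zero or a new index joins $B(\mu)$. The first event would require $v_j<0$, contradicting (3.1) at that value of $\mu$. Thus $A$ grows at each knot, and there are at most $p$ nonzero pieces. In the original coordinates, each piece is found by solving a rational linear system with matrix $G_{AA}$.

The equation $\mu=\kappa S(\beta(\mu))$ has degree two on each nonzero piece and degree one on the zero piece. This gives at most $2p+1$ stationary points. We approximate each root, evaluate $Q(\beta(\mu))$ there to high precision, and keep the best point. Part 3 of Lemma 1 shows that polynomially many digits suffice. ∎

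## CHAPTER 4 HARDNESS ABOVE THE THRESHOLD

We begin with an orthogonal design for which $\Phi$ has two minima of equal height. One corresponds to the empty model, and $\Phi$ is flat to second order on one side of the other. We then add a few weakly correlated covariates that write an instance of SUBSET SUM onto the flat part. The answer to that instance breaks the tie.

### 4.1 Encoding SUBSET SUM

**Lemma 2.** *(A quadratic encoding). Given an instance of SUBSET SUM with $\ell$ items and an integer $p\ge1$, one can compute in polynomial time a rational $\gamma\in(0,1)$ and a polynomial with rational coefficients*

$$E(z,x)=\tfrac12z^THz+(u+xv)^Tz+e_0+e_1x+e_2x^2,\qquad z\in\mathbb R^{4\ell},\ x\in\mathbb R,$$

*with $H$ symmetric, such that:*

1. *All entries of $H-I,u,v,e_0,e_1,e_2$ are at most $1/p$ in absolute value.*
2. *$E(z,x)\ge0$ whenever $z\ge0$.*
3. *If the instance is solvable, then $E(z,x)=0$ for some $z\ge0$ and $x\in[0,2^\ell]$.*
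4. *If it is unsolvable, then $E(z,x)\ge\gamma$ for all $z\ge0$ and all $x$.*

Proof of Lemma 2:

For $i=1,\dots,\ell$, introduce variables $a_i,b_i,c_i,d_i\ge0$, and put

$$k_i=a_i-c_i,\qquad r_i=x-2^{i-1}-\sum_{j>i}2^{j-1}k_j.$$

Define $E_0=(\sum_is_ik_i-t)^2$ and

$$E_i=(a_i-b_i-r_i-1)^2+2a_ib_i+(c_i-d_i-r_i)^2+2c_id_i+\rho^2a_id_i,$$

where $\rho\in(0,1)$ is chosen below. With $\omega_i=\rho^{\ell+1-i}$, let

$$E=\tfrac12\sum_{i=0}^\ell\omega_i^2E_i,\qquad z=(\omega_ia_i,\omega_ib_i,\omega_ic_i,\omega_id_i)_{i=1}^\ell.$$

Part 2 is immediate.

For part 1, note that $\omega_ir_i$, $\omega_i(r_i+1)$ and $\omega_0(\sum_is_ik_i-t)$ are affine in $(z,x)$. Each of their coefficients is an integer times a positive power of $\rho$. Since $(a-b)^2+2ab=a^2+b^2$, every coefficient of $E-\|z\|^2/2$ is a polynomial in $\rho$ without constant term. These polynomials can be expanded in polynomial time. Let the integer $\Lambda\ge1$ bound the sum of the absolute values of the coefficients of each. Then $\rho=1/(2p\Lambda)$ gives part 1.

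For part 3, let $k^*$ be a solution and take $x=\sum_i2^{i-1}k_i^*$. The integer $r_i^*=\sum_{j\le i}2^{j-1}k_j^*-2^{i-1}$ is nonnegative if $k_i^*=1$, and at most $-1$ otherwise. Set

$$a_i=(r_i^*+1)_+,\quad b_i=(r_i^*+1)_-,\quad c_i=(r_i^*)_+,\quad d_i=(r_i^*)_-.$$

Then $k_i=k_i^*$ and $r_i=r_i^*$, and every term of $E$ vanishes.

For part 4, let $\epsilon_0=1/(8\sum_is_i)$ and $\gamma=\omega_0^2\rho^2\epsilon_0^2/2$. Suppose that $E(z,x)<\gamma$ with $z\ge0$. Then $E_i<\rho^2\epsilon_0^2$ for all $i$. For $a,b\ge0$ and real $r$, we have

$$(a-b-r)^2+2ab=(a-r_+)^2+(b-r_-)^2+2ar_-+2br_+.$$

So $a_i,c_i,d_i$ are within $\epsilon_0$ of $(r_i+1)_+,(r_i)_+,(r_i)_-$, respectively.

Also $\min(a_i,d_i)<\epsilon_0$, so either $r_i<-1+2\epsilon_0$ or $r_i>-2\epsilon_0$. Hence $(r_i+1)_+-(r_i)_+$ is within $2\epsilon_0$ of some $k_i^*\in\{0,1\}$, and $|k_i-k_i^*|<4\epsilon_0$. It follows that

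$$\Big|\sum_is_ik_i^*-t\Big|<\epsilon_0+4\epsilon_0\sum_is_i<1.$$

The left side is an integer, so the instance is solvable. ∎

### 4.2 A Limiting Orthogonal Design

Consider a covariate that is orthogonal to the others, with $G_{jj}=g$ and $\tilde\beta_j=1$. It has $\beta_j(\mu)=(1-\mu/g)_+$, and its contribution to $L(\mu)$ is

$$L_g(\mu)=\mu-\frac{\mu^2}{2g}+\frac{(\mu-g)_+^2}{2g}.\tag{4.1}$$

**Lemma 3.** *(Two competing minima). For rational $\tau>1/2$, there are positive rationals $\nu_0\le1/4$, $\nu_1$, $\nu$, $\xi$, $g$ and a real $w\in(0,1)$ with the following properties. The numbers $g_1=g/(1+w)$ and $g_2=g/(1-w)$ satisfy $1<g_1<g_2<e^\xi$, and*

$$\nu_0+\nu_1+3\nu=\tau,\qquad\nu_1+3\nu=\frac{1+\xi}2,\qquad\nu_1+\frac{3\nu}g=\frac12,\tag{4.2}$$

$$\tfrac12+\nu_1+\nu(g+g_1+g_2)=e^\xi.\tag{4.3}$$

*Moreover, every minimizer on $[1/4,2e^\xi]$ of*

$$\Phi_\infty(\mu)=\tfrac12\log\mu-\tfrac12+\frac1\mu\left\{\frac{1-\nu_0}4+\nu_0L_{1/2}(\mu)+\nu_1L_1(\mu)+\nu\sum_{h\in\{g_1,g,g_2\}}L_h(\mu)\right\}$$

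*belongs to $\{1,e^\xi\}$.*

Proof of Lemma 3:

Put $\nu_0=\min\{1,2\tau-1\}/4$, $\xi=2(\tau-\nu_0)-1>0$, and $g^*=1+2(e^\xi-1-\xi)/\xi$. Comparing power series gives $1+\xi<g^*<e^\xi$.

For rational $g\in(1+\xi,g^*)$, set

$$\alpha=\frac\xi{g-1}\in(0,1),\qquad\nu_1=\frac{1-\alpha}2,\qquad\nu=\frac{\alpha g}6.$$

Then (4.2) holds. At $w=0$, the left side of (4.3) equals

$$1+\alpha(g^2-1)/2=1+\xi(g+1)/2,$$

which increases to $e^\xi$ as $g\uparrow g^*$. Since $g_1+g_2=2g/(1-w^2)$, equation (4.3) determines $w\in(0,1)$, and $w\to0$ as $g\uparrow g^*$. Because $1<g^*<e^\xi$, we can fix $g$ so close to $g^*$ that

$$g_1>1\qquad\text{and}\qquad1+\alpha(g_1^2-1)/2>g_2.\tag{4.4}$$

By (4.1), $2\mu^2\Phi_\infty'(\mu)=\mu-T(\mu)$, where $T$ is the nondecreasing function

$$T(\mu)=\frac{1-\nu_0}2+\nu_0\min(\tfrac12,2\mu^2)+\nu_1\min(1,\mu^2)+\nu\sum_{h\in\{g_1,g,g_2\}}\min(h,\mu^2/h).$$

Using $1/g_1+1/g_2=2/g$, we find the sign of $\mu-T$ on each range.

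- On $(0,1/2)$, $\mu-T\le\frac18-\frac12(1-\mu)^2<0$.
- On $[1/2,1]$, $\mu-T=-\frac12(1-\mu)^2$.
- On $[1,g_1]$, $\mu-T=(\mu-1)\{1-\alpha(\mu+1)/2\}$.
- On $[g_1,g_2]$, $\mu-T\le g_2-T(g_1)<0$ by (4.4).
- On $[g_2,\infty)$, $\mu-T=\mu-e^\xi$, and $e^\xi\ge T(g_1)>g_2$.

Thus $\Phi_\infty$ strictly decreases up to $1$, rises and then falls between $1$ and $e^\xi$, and strictly increases afterward. ∎

### 4.3 The Reduction

**Theorem 3.** *(NP-hardness above the threshold). Fix a rational $\tau>1/2$ and $\eta\in(0,1/2)$. There are constants $K,c>0$ and a polynomial-time algorithm with the following property. From an instance of SUBSET SUM, it produces a rational $\varepsilon>0$ and rational data for a random intercept model with*

$$\lambda=\frac{\tau N}p,\qquad\tilde\beta=\mathbf 1,\qquad\max_{j\ne k}|C_{jk}|\le\frac Kp,\qquad\|C-I\|\le p^{-1/2+\eta},$$

*such that, for every first-stage estimate $\hat D\ge0$:*

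1. *If the instance is unsolvable, then $0$ is the only maximizer of $Q$.*
2. *If it is solvable, then $\max Q\ge Q(0)+3\varepsilon$, and every maximizer has at least $cp$ coordinates of size at least $c$.*

*Consequently, it is NP-hard to decide whether any fixed effect is selected. Unless P = NP, $Q$ cannot be maximized in polynomial time on this class of inputs.*

Proof of Theorem 3:

Take the constants of Lemma 3. Let $m=4\ell$ and $p=\max(p_0,m^{\lceil1/\eta\rceil})$, so that $m\le p^\eta$. Limits and order symbols below refer to $p\to\infty$ and are uniform over instances. The constant $p_0$ is large enough for the finitely many eventual inequalities that we use.

Put $\kappa=\tau/p$ and

$$M=\lfloor\nu/\kappa\rfloor,\qquad M_1=\lfloor\nu_1/\kappa\rfloor,\qquad M_0=p-m-M_1-3M.$$

Then $\kappa m\to0$ and $\kappa(M,M_1,M_0)\to(\nu,\nu_1,\nu_0)$. Define the fixed interval

$$J=\big[\,3/4,\ 1+\min\{\nu_1/4,(g_1-1)/2\}\,\big].$$

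Throughout the proof, $\tilde\beta=\mathbf 1$ and $x=\mu-1$.

(1). *Rescaling the encoding.* Take $E$ and $\gamma$ from Lemma 2. Let $\delta=\kappa\gamma/(4\cdot8^\ell)$ and $\Delta=2^\ell\delta$. Then $\Delta\to0$ and $\kappa\delta^2\gamma=4\Delta^3$.

Replace $E(z,x)$ by $\delta^2E(z/\delta,x/\delta)$, which preserves parts 1 and 2 of that lemma. Since $\|H-I\|\le m/p$, the minimum $\bar E(x)=\min_{z\ge0}E(z,x)$ is attained. We have

$$\begin{aligned}&\text{solvable:}&&\bar E(x)=0\ \text{ for some }x\in[0,\Delta];\\&\text{unsolvable:}&&\kappa\bar E(x)\ge4\Delta^3\ \text{ for all }x.\end{aligned}\tag{4.5}$$

(2). *Embedding the encoding in an adaptive LASSO.* Put $f=\mathbf 1-v$ and $h=v-u-H\mathbf 1$. Their entries are $1+o(1)$ and $-1+o(1)$, respectively. For $(z,z',z'')\in\mathbb R^m\times\mathbb R^M\times\mathbb R^{M_0}$, let $G_0$ be the symmetric matrix of the quadratic form

$$z^THz+g\sum_{k=1}^M\Big(z_k'+\frac{f^Tz}M\Big)^2+\frac12\|z''\|^2+\frac2{M_0}(h^Tz)(\mathbf 1^Tz'').$$

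It differs from $\operatorname{diag}(I_m,gI_M,\frac12I_{M_0})$ in at most $2mp$ entries, each by $O(1/p)$. The difference therefore has spectral norm $O(\sqrt{m/p})$, and $G_0$ is positive definite.

We claim that, for $\mu\in J$, the adaptive LASSO estimate for this block is

$$z=z^*,\qquad z_k'=1-\frac\mu g-\frac{f^T(z^*-\mathbf 1)}M,\qquad z''=0,\tag{4.6}$$

where $z^*$ minimizes $E(\cdot,x)$ over $z\ge0$.

The vector $q=Hz^*+u+xv$ is nonnegative and vanishes wherever $z^*$ is positive. From $q^Tz^*=0$ we get $\|z^*\|=O(\|u+xv\|)=o(1)$, and hence $\|q\|=o(1)$. At the point (4.6), the partial derivatives of $\frac12(\beta-\mathbf 1)^TG_0(\beta-\mathbf 1)$ are as follows.

- With respect to $z$, they form the vector $H(z^*-\mathbf 1)-\mu f-h=q-\mu\mathbf 1$. Its entries lie in $[-\mu,\mu]$ and equal $-\mu$ wherever $z^*$ is positive.
- With respect to $z_k'$, the derivative is $-\mu$, and $z_k'=1-\mu/g+o(1)>0$.
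- With respect to $z_k''$, it is $-\frac12+h^T(z^*-\mathbf 1)/M_0=-\frac12+o(1)$, which lies in $(-\mu,\mu)$.

These are the optimality conditions, so the claim holds. Substituting (4.6), the minimum value for this block is

$$\tfrac12z^{*T}Hz^*+(u+xv)^Tz^*+\tfrac12\mathbf 1^TH\mathbf 1+h^T\mathbf 1+\frac{M_0}4+\mu(M+f^T\mathbf 1)-\frac{M\mu^2}{2g}.$$

We write it as

$$\bar E(x)+B_0+B_1\mu-B_2\mu^2,\tag{4.7}$$

where $B_0=M_0/4+O(m)$, $B_1=M+O(m)$ and $B_2=M/(2g)+O(1)$ are explicit rationals.

Direct multiplication also shows that the entries of $G_0\mathbf 1$ are $g+o(1)$ on the coordinates $z,z'$, and $\frac12+o(1)$ on $z''$.

(3). *Flattening the criterion and setting the tie.* Let

$$G=\operatorname{diag}\Big(G_0,\ (1+\Delta)I_{M_1},\ \frac{\hat g}{1+\hat w}I_M,\ \frac{\hat g}{1-\hat w}I_M\Big).$$

Before choosing $\hat w$, define the rationals $S_0$, $\hat g$ and $\Phi_*$ by

$$\kappa\Big(\frac{S_0}2+B_0\Big)=\frac14,\qquad\kappa\Big(B_2+\frac{M_1}{2(1+\Delta)}+\frac M{\hat g}\Big)=\frac14,\qquad\Phi_*=\kappa(B_1+M_1+2M)-\frac12.\tag{4.8}$$

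By (4.2), $\kappa S_0\to(1-\nu_0)/2$, $\hat g\to g$ and $\Phi_*\to\xi/2$.

We have

$$\kappa S(0)=\kappa\{S_0+\mathbf 1^TG_0\mathbf 1+M_1(1+\Delta)\}+\frac{2\kappa M\hat g}{1-\hat w^2},$$

and the first term tends to $\frac12+\nu g+\nu_1$. By (4.3), the equation $\kappa S(0)=\exp(2\Phi_*+\Delta^3)$ has a solution $\hat w$ that tends to $w\in(0,1)$.

This solution is an explicit expression in one exponential and one square root, so it can be evaluated to $k$ binary digits in time polynomial in $k$ and the input length. Near $w$, the derivative of $F(0)$ with respect to $\hat w$ is bounded. Rounding to $O(\log(1/\Delta))$ digits therefore gives a rational $\hat w\to w$ with

$$\Phi_*+\Delta^3/3\le F(0)\le\Phi_*+2\Delta^3/3.\tag{4.9}$$

On $J$ we have $\mu<\hat g/(1+\hat w)$. Combining (2.2), (4.1), (4.7) and (4.8), we obtain the exact formula

$$\Phi(\mu)=\Phi_*+\varphi(\mu)+\frac{\kappa\bar E(x)}\mu+\frac{\kappa M_1(x-\Delta)_+^2}{2\mu(1+\Delta)},\qquad\mu\in J,\tag{4.10}$$

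where

$$\varphi(\mu)=\frac12\log\mu+\frac1{4\mu}-\frac\mu4.$$

Since $\varphi(1)=0$ and $\varphi'(\mu)=-(\mu-1)^2/(4\mu^2)$, we have $\varphi\ge0$ for $x\le0$, and $-x^3/12\le\varphi\le0$ for $x\ge0$.

(4). *Locating the maximizers.* Let

$$G_\infty=\operatorname{diag}(I_m,\,gI_M,\,\tfrac12I_{M_0},\,I_{M_1},\,g_1I_M,\,g_2I_M).$$

Then $(1-o(1))G_\infty\preceq G\preceq(1+o(1))G_\infty$. So $L(\mu)$ agrees with its counterpart for $G_\infty$ up to a factor $1+o(1)$, uniformly in $\mu$. Hence $\Phi\to\Phi_\infty$ uniformly on $[1/4,2e^\xi]$. This interval contains $[\kappa S_0,\kappa S(0)]$.

Let $\hat\beta$ maximize $Q$, and put $\hat\mu=\kappa S(\hat\beta)$. By Lemmas 1 and 3, $\hat\beta=\beta(\hat\mu)$, and $\hat\mu$ is within $o(1)$ of $1$ or of $e^\xi$. Now $\beta(\mu)=0$ whenever $\mu\ge\|G\mathbf 1\|_\infty$, and $\|G\mathbf 1\|_\infty\to g_2<e^\xi$. Therefore

$$\text{either }\hat\beta=0\text{ or }\hat\mu\in J.\tag{4.11}$$

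(5). *Deciding the tie.* Suppose that the instance is solvable. By (4.5), (4.9) and (4.10),

$$\min F=\min\Phi\le\Phi_*\le F(0)-\Delta^3/3.$$

This is the stated gap, with $\varepsilon=N\Delta^3/9$. By (4.11), $\hat\mu\in J$. The last $M$ coordinates of $\hat\beta$ then equal $1-\hat\mu/g_2+o(1)$, which is bounded away from zero. Since $M/p\to\nu/\tau$, assertion 2 follows.

Suppose that the instance is unsolvable. As $\mu\le2$ on $J$, the third term in (4.10) is at least $2\Delta^3$. If $x\le2\Delta$, then $\varphi\ge-\Delta^3$. If $x>2\Delta$, then the last term in (4.10) is at least $\nu_1x^2/32$. Because $x\le\nu_1/4$, this exceeds $x^3/12\ge-\varphi$. In both cases,

$$\Phi(\mu)\ge\Phi_*+\Delta^3>F(0)\ge\min\Phi,\qquad\mu\in J.$$

So $\hat\mu\notin J$, and (4.11) gives assertion 1.

(6). *Constructing the data.* A positive rational $a/b=ab/b^2$ is a sum of $O(1+\log ab)$ rational squares, by the binary expansion of $ab$. Applying this to the pivots in a rational $LDL^T$ factorization, we write $G/2=\sum_ix_ix_i^T$ with polynomially many rational vectors $x_i$.

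Give $x_i$ the response $x_i^T\mathbf 1$. Add observations with zero covariates whose squared responses sum to $S_0/2$. Pair each observation with its negative to form a cluster of size two, with $Z_i=(1,1)^T$.

In each cluster, the residual vector is orthogonal to $Z_i$ for every $\beta$. It is therefore fixed by $\hat V_i^{-1}$, whatever the value of $\hat D$. Thus $S(\beta)=S_0+(\beta-\mathbf 1)^TG(\beta-\mathbf 1)$, and we set $\lambda=\kappa N$. The bounds on $C$ follow from step (2), and all numbers have polynomial length.

Finally, an $\varepsilon$-maximizer $\beta$ satisfies $Q(\beta)-Q(0)\ge2\varepsilon$ in the solvable case, and $Q(\beta)-Q(0)\le0$ otherwise. Evaluating this difference to within $\varepsilon/2$ decides SUBSET SUM. ∎

**Remark 3.** All weights in Theorem 3 equal one, and we may take $\hat D=0$. Hence it is also NP-hard to compute the ordinary $\ell_1$-penalized Gaussian maximum likelihood estimator with unknown variance, defined in equation (6) of Städler *et al.* (2010). The same holds when the intercept variance is optimized jointly with $\beta$ and $\sigma^2$, since for these data its optimal value is zero.

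## CHAPTER 5 SELECTION OF THE TRUE MODEL

The data in Theorem 3 are finely tuned. We now show that competition with the empty model also arises for random data. The notation introduced within Chapter 4 is not used here.

Suppose that $\hat D=D$, $\sigma=1$ and $G=I$. Then $\tilde\beta$ is the true coefficient vector plus standard normal noise, and $S_0\sim\chi^2_{N-p}$. Let $p=2s$. Suppose that $s$ coefficients equal $\sqrt{2r\log p}$, for a fixed $r>4$, and that the others are zero. Let $p\to\infty$ with $p\log p/N\to a\in(0,\infty)$, and define

$$\Psi(a,r)=\log\frac{1+ar}{1+a/r}-\frac{2a(r-1)}{r+a}.$$

**Theorem 4.** *(Loss of the true model). In this setting, the following statements hold with probability tending to one.*

1. *For some $\mu$, the ordinary adaptive LASSO estimate $\beta(\mu)$ has the true support.*
2. *If $\Psi(a,r)>0$, then for a suitable deterministic $\lambda$, every maximizer of $Q$ has the true support.*
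3. *If $\Psi(a,r)<0$, then there is no $\lambda>0$ for which a maximizer of $Q$ has the true support.*

Proof of Theorem 4:

(1). Write $\mu=2x\log p$ and $t_j=\tilde\beta_j^2/(2\log p)$, so that $\beta_j(\mu)=\tilde\beta_j(1-x/t_j)_+$. In probability, the largest $t_j$ among the zero coefficients tends to $1$. The smallest among the nonzero coefficients tends to $x_1=(\sqrt r-1)^2\in(1,r)$. Any fixed $x\in(1,x_1)$ proves part 1.

We next approximate $Q$ along the path. We have

$$S(\beta(\mu))=S_0+2\log p\sum_j\min(t_j,x^2/t_j),\qquad P(\beta(\mu))=\sum_j(1-x/t_j)_+.$$

Here $S_0/N\to1$ in probability. The zero coefficients contribute $O_p(p)=o_p(N)$ to $S$, and an amount $P_0\ge0$ to $P$.

For $t_j\ge1$, both summands are 1-Lipschitz in $t_j$. The average of $|t_j-r|$ over the nonzero coefficients tends to zero in probability. Put $\bar x=\min(x,r)$, $f(x)=\log(1+ax^2/r)$ and $k=2\kappa s/r$. Uniformly in $x$, and for bounded $k$, we obtain $S(\beta(\mu))/N=1+a\bar x^2/r+o_p(1)$ and

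$$-\frac2NQ(\beta(\mu))-\log N=f(\bar x)+k(r-\bar x)+\frac{krP_0}s+o_p(1).\tag{5.1}$$

The function $f$ is strictly convex below $x_c=\sqrt{r/a}$ and strictly concave above it. Let

$$\psi(x)=f(r)-f(x)-f'(x)(r-x).$$

Then $\psi(1)=\Psi(a,r)$, $\psi(r)=0$ and $\psi'(x)=-f''(x)(r-x)$. So $\psi$ decreases on $[0,\min(x_c,r)]$. If $x_c<r$, then $\psi$ is negative on $[x_c,r)$.

(2). If $\psi(1)>0$, fix $x_0\in(1,x_1)$ with $\psi(x_0)>0$, and choose $\lambda$ so that $k=f'(x_0)$. Necessarily $x_0<x_c$. Hence $x_0$ is the unique minimizer of $f(x)-kx$ on the convex part of $[0,r]$.

The concave part, if present, has larger values at both of its endpoints. So $x_0$ is the unique minimizer on $[0,r]$. With probability tending to one, $P_0=0$ at $x_0$. Lemma 1 and (5.1) now show that every maximizer of $Q$ has $x=x_0+o_p(1)$, and hence has the true support.

(3). If $\psi(1)<0$, then $\psi<0$ on $[1,r)$. Choose a compact interval $I\subset(0,r)$ on which $\psi<0$ and whose interior contains $[1,x_1]$. With probability tending to one, every point of the path with the true support has $x\in I$ and $P_0=0$.

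If such a point maximizes $Q$, then $\mu=\kappa S(\beta(\mu))$, which gives $k=f'(x)+o_p(1)$. By (5.1), uniformly over $x\in I$,

$$\frac2N\{Q(\beta(\mu))-Q(0)\}=\psi(x)+o_p(1).$$

This is negative with probability tending to one, which contradicts maximality. ∎

**Remark 4.** For example, $\Psi(3,9)=\log21-4<0$. For each fixed $r>4$, $\Psi(a,r)$ tends to $2\log r-2(r-1)<0$ as $a\to\infty$. In the negative region, no rule for choosing $\lambda$, including BIC, AIC and GCV, can make the global maximizer select the true model.

## CHAPTER 6 APPLICATIONS

The condition of Theorem 1 can be checked before the data are collected. Table 6.1 gives the threshold for four settings of Pan (2016), using the smallest sample size in each simulation.

Table 6.1: The threshold in four published settings.

| Setting | $N$ | $p$ | $N/(2p)$ |
|---|---|---|---|
| Simulation 1 | 250 | 5 | 25.0 |
| Simulation 2 | 150 | 9 | 8.3 |
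| Simulation 3 | 360 | 8 | 22.5 |
| Amsterdam growth and health study | 882 | 5 | 88.2 |

The mixed model program printed in that dissertation searches values of $\lambda$ up to $e^2\approx7.39$. On this grid, the second-stage criterion has exactly one stationary point in all four settings.

Theorem 1 also bears on the asymptotic theory. The oracle property for the fixed effects in Pan (2016) is stated for some local maximizer, with $p$ fixed and $\lambda=o(\sqrt n)$. Since $N\ge n$, such a sequence eventually lies below the threshold. That local maximizer is then the global maximizer and the only stationary point. If instead $p$ grows and $\lambda$ is of order $\log N$, the threshold is reached when $p$ is of order $N/\log N$.

## CHAPTER 7 CONCLUSION REMARKS AND FUTURE RESEARCH

### 7.1 Conclusion Remarks

For full-rank designs with generalized least squares weights, the penalized profile log-likelihood has a unique stationary point and can be maximized in polynomial time when $\lambda p/N\le1/2$. For every fixed rational ratio above $1/2$, determining the selected model is NP-hard, even with correlations of order $1/p$.

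In the hard instances, the competing estimates are far apart, but their criterion values are exponentially close. By Remark 1, the hardness cannot hold with an inverse polynomial gap unless P = NP.

### 7.2 Future Research

We have treated the first-stage estimate as given, and our results do not cover the penalized restricted likelihood used to select the random effects. The constant $K$ in Theorem 3 depends on $\tau$, and its best value is unknown. It would also be useful to extend the boundary in Theorem 4 to correlated designs and unequal signals.
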